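# Limits of Threshold Screening for the Debiased Inverse-Variance Weighted Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased inverse-variance weighted (dIVW) estimator of Ye, Shao and Kang is widely used in Mendelian randomization with many weak instruments. Screening the $p$ instruments in an independent dataset can reduce its variance, and their MR-EO algorithm chooses the screening threshold by minimizing the estimated variance. The limit distribution of the resulting estimator was left open. We study it in their Gaussian model, with valid instruments and known standard deviations, under their conditions for asymptotic normality at every threshold in the search range. With a common variance ratio, MR-EO is asymptotically normal if the average instrument strength $\kappa$ diverges. For every nonzero causal effect and every finite limit of $\kappa$, we construct an example in which its Wald statistic is not asymptotically standard normal. In the example with $\kappa\to0$, coverage tends to zero and the error is of order $\sqrt{\log\log p}$ standard errors, the largest possible order. We then show that enlarging the search from thresholds to all monotone weights removes the problem. If $\kappa\sqrt p/\log^2p\to\infty$, the resulting isotonic dIVW estimator is asymptotically normal with the smallest variance in this class, without further sample splitting. Finally, we bound the gain of monotone weights over the best threshold by an explicit logarithmic factor, which the same example attains asymptotically.

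## 1. Introduction

### 1.1. Motivation: Choosing a Threshold in MR

Mendelian randomization (MR) estimates the effect $\beta_0$ of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). In the two-sample summary-data design, one study reports the association of each SNP with the exposure and another reports its association with the outcome. Most SNPs are weak IVs, which biases the usual inverse-variance weighted (IVW) estimator towards zero. Ye, Shao and Kang [16] removed this bias by a simple correction of the denominator. Their debiased IVW (dIVW) estimator is asymptotically normal under far weaker conditions on IV strength.

Uninformative SNPs still add variance. When a third study is available, one can keep only the SNPs whose absolute z-scores in that study exceed a threshold $\lambda$. The theory in [16] covers a nonrandom $\lambda$. For practice, that paper recommends the Estimation-Optimization (MR-EO) algorithm, which searches for the $\lambda$ with the smallest estimated variance.

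The authors point out that their theorem does not cover this choice. They expect the resulting winner's curse to be unimportant in large studies, and their simulations show nominal coverage. They also raise the use of soft thresholds and other weights in IVW estimation. This leads to two questions. Can the theory of dIVW be extended to the threshold chosen by MR-EO? How much can be gained by replacing the threshold with weights?

### 1.2. Prior Work and Our Contributions

Later refinements of dIVW use a threshold fixed in advance. Xu et al. [15] and Su et al. [13] reduce its higher-order bias, and Ma, Wang and Wu [11] replace the third study by randomized selection. Tse [14] compares variance formulas without selection. Zhao et al. [17], following Lindsay [10], use parametric empirical Bayes weights in a different estimating equation. We know of no limit theory for MR-EO, and of no sharp bound on the loss from hard thresholding in dIVW.

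Several ideas used here come from other problems. Selection is known to distort inference [1, 9]. Armstrong and Kolesár [2] quantify this for a search over bandwidths, where the rate $\sqrt{\log\log}$ of Darling and Erdős [5] also appears. Donald and Newey [6] choose among nested sets of instruments, and Kuersteiner and Okui [8] average over them. Beran and Dümbgen [3] minimize an estimated risk over monotone weights in the normal means problem.

All our results concern the Gaussian model of Section 2, which has known standard deviations (SDs) and no pleiotropy. They are governed by one number $L$, defined in (2.2), which is of order $\log(1+1/\kappa)$ when the variance ratio is common to all SNPs. There are four contributions.

1. Under the conditions of [16] at every threshold searched, we bound the Wald statistic of MR-EO. It is asymptotically standard normal if $L\to0$, tight if $L$ converges, and asymptotically at most $\sqrt{2\log L}$ if $L\to\infty$.
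2. For every $\beta_0\ne0$ and every finite limit of $\kappa$, we give an example that meets those conditions and in which the standard normal limit fails. When the limit is zero, the coverage of the Wald interval tends to zero.
3. We show that monotone weights reduce the variance of the best thresholded dIVW estimator by a factor of at most $1+L/4$, and that this bound is sharp.
4. We propose an isotonic dIVW estimator that attains the best variance among monotone weights and is asymptotically normal, provided that this variance is $o_P\{(1+L)^{-4}\}$. This holds in all our counterexamples.

Section 2 gives the setup. Section 3 studies MR-EO, Section 4 studies monotone weights, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Notation, Setup, and Assumptions

For SNP $j=1,\dots,p$, let $\hat\gamma_j$, $\hat\Gamma_j$ and $\hat\gamma_j^*$ be the associations estimated in the exposure, outcome and selection datasets. Limits are taken as $p\to\infty$. The effect $\beta_0$ is fixed, and all other parameters may depend on $p$.

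**Assumption 1.** The $3p$ statistics are independent, with $\hat\gamma_j\sim N(\gamma_j,\sigma_{Xj}^2)$, $\hat\Gamma_j\sim N(\beta_0\gamma_j,\sigma_{Yj}^2)$ and $\hat\gamma_j^*\sim N(\gamma_j,\sigma_{Xj}^{*2})$. The $\gamma_j$ are not all zero. The SDs are known, and the ratios $v_j=\sigma_{Xj}^2/\sigma_{Yj}^2$ and $\sigma_{Xj}^2/\sigma_{Xj}^{*2}$ lie in a fixed compact subset of $(0,\infty)$.

Write $\mu_j=\gamma_j/\sigma_{Xj}$, $w_j=\gamma_j^2/\sigma_{Yj}^2$ and $\hat w_j=\hat\gamma_j^2/\sigma_{Yj}^2$. Define
$$
d_j=\hat w_j-v_j,\qquad \xi_j=\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}-\beta_0d_j,\qquad \hat a_j(b)=\hat w_j+b^2v_j(\hat w_j+v_j).
$$
Their means are $w_j$, $0$ and $a_j(b)=w_j+v_j+b^2v_j(w_j+2v_j)$. The variance of $\xi_j$ is $a_j=a_j(\beta_0)$.

Let $S_\lambda=\{j:|\hat\gamma_j^*|>\lambda\sigma_{Xj}^*\}$ and $q_{\lambda,j}=P(j\in S_\lambda)$. The screened dIVW estimator, its estimated variance and its asymptotic variance are
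$$
\hat\beta_\lambda=\frac{\sum_{j\in S_\lambda}\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}}{\sum_{j\in S_\lambda}d_j},\qquad
\hat V_\lambda(b)=\frac{\sum_{j\in S_\lambda}\hat a_j(b)}{(\sum_{j\in S_\lambda}d_j)^2},\qquad
V_\lambda=\frac{\sum_ja_jq_{\lambda,j}}{(\sum_jw_jq_{\lambda,j})^2}.
$$
As in [16], put $p_\lambda=\sum_jq_{\lambda,j}$ and $\kappa_\lambda=p_\lambda^{-1}\sum_j\mu_j^2q_{\lambda,j}$. The average IV strength is $\kappa=p^{-1}\sum_j\mu_j^2$, and the effective sample size is
$$
\eta_\lambda=\kappa_\lambda\sqrt{p_\lambda}/\max(1,\lambda^2).\tag{2.1}
$$

MR-EO [16, Algorithm 1] starts at $\lambda_0=\Lambda:=\sqrt{2\log p}$. From $\lambda_t$ it proposes
$$
\lambda_{t+1}\in\arg\min_{0\le\lambda\le\Lambda}\hat V_\lambda(\hat\beta_{\lambda_t}),
$$
and it accepts the proposal if $\hat V_{\lambda_{t+1}}(\hat\beta_{\lambda_{t+1}})<\hat V_{\lambda_t}(\hat\beta_{\lambda_t})$. It stops at the first rejection, or after a fixed number $t_{\max}\ge1$ of proposals. We take the minimization to be exact, as in the statement of the algorithm. With $\hat\lambda$ the final threshold, write
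$$
\hat\beta_{\rm EO}=\hat\beta_{\hat\lambda},\qquad \hat V_{\rm EO}=\hat V_{\hat\lambda}(\hat\beta_{\rm EO}),\qquad T_{\rm EO}=\hat V_{\rm EO}^{-1/2}(\hat\beta_{\rm EO}-\beta_0).
$$

**Assumption 2.** Uniformly over $\lambda\in[0,\Lambda]$, we have $\eta_\lambda\to\infty$ and $\max_j\mu_j^2q_{\lambda,j}/(\kappa_\lambda p_\lambda+p_\lambda)\to0$.

These are the conditions of [16, Theorem 4.1], imposed on the whole search range. Under them, that theorem gives $V_\lambda^{-1/2}(\hat\beta_\lambda-\beta_0)\xrightarrow{D}N(0,1)$ for every nonrandom sequence of thresholds in $[0,\Lambda]$.

Finally, define
$$
\alpha=1+\beta_0^2\min_jv_j,\qquad L=2\log\frac{\sum_ja_j}{\alpha\sum_jw_j}.\tag{2.2}
$$
Then $0<L\le2\log(1+1/\kappa)+O(1)$. If all $v_j$ equal $v$, then
$$
L=2\log\left\{1+\frac{1+2\beta_0^2v}{(1+\beta_0^2v)\kappa}\right\},\tag{2.3}
$$
so that $L\to0$ if and only if $\kappa\to\infty$.

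To interpret $L$, note that a set of SNPs can be as precise as the full set only if it carries at least a fraction $e^{-L}$ of $\sum_ja_j$. Thus $L$ is the length, on a logarithmic scale, of the range in which a good threshold can lie.

## 3. Properties of the MR-EO Estimator

We first bound the effect of the search.

**Theorem 3.1.** *Under Assumptions 1–2, $\hat\beta_{\rm EO}\xrightarrow{P}\beta_0$ and $\hat V_{\rm EO}\le\{1+o_P(1)\}\min_{\lambda\le\Lambda}V_\lambda$. In addition, the following hold.*

*(a) If $L\to0$, then $T_{\rm EO}\xrightarrow{D}N(0,1)$.*

*(b) If $L\to L_0\in(0,\infty)$ and $W$ is a standard Brownian motion, then for every $z>0$,*
$$
\limsup P(|T_{\rm EO}|\ge z)\le P\Big(\sup_{e^{-L_0}\le x\le1}|W(x)|/\sqrt x\ge z\Big).
$$

*(c) If $L\to\infty$, then $|T_{\rm EO}|\le\{1+o_P(1)\}\sqrt{2\log L}\le\{1+o_P(1)\}\sqrt{2\log\log p}$.*

The next theorem shows that the conclusion of part (a) does not extend to the other two regimes.

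**Theorem 3.2.** *Let Assumption 1 hold with $\beta_0\ne0$ and $\sigma_{Xj}=\sigma_{Yj}=\sigma_{Xj}^*$ for every $j$. Each of the following occurs for some nonrandom $\gamma_1,\dots,\gamma_p$ that satisfy Assumption 2, with $\inf_{\lambda\le\Lambda}\eta_\lambda\ge p^{1/15}$ for large $p$.*

*(a) For any prescribed $\bar\kappa\in(0,\infty)$, we have $\kappa\to\bar\kappa$ and $T_{\rm EO}\xrightarrow{D}T_\infty$, where $\beta_0E(T_\infty)<0$.*

*(b) We have $\kappa\asymp p^{-5/14}$, $\hat V_{\rm EO}/\min_{\lambda\le\Lambda}V_\lambda\xrightarrow{P}1$, and*
$$
\frac{T_{\rm EO}}{\sqrt{2\log\log p}}\xrightarrow{P}-\frac{\sqrt2\,\beta_0}{\sqrt{1+2\beta_0^2}}.\tag{3.1}
$$
*In particular, the coverage of $\hat\beta_{\rm EO}\pm z\hat V_{\rm EO}^{1/2}$ tends to zero for every fixed $z$.*

We make four comments on these results.

First, with equal SDs and $\beta_0\neq0$, the only limit of $\kappa$ that guarantees a standard normal limit for MR-EO is $\kappa\to\infty$. This is the regime in which the uncorrected IVW estimator is already consistent [16, Theorem 3.1(b)]. By (3.1), the order in Theorem 3.1(c) is attained for every $\beta_0\ne0$, and its constant is approached as $|\beta_0|\to\infty$.

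Second, the failure in (3.1) comes from bias, since the reported variance agrees with that of the best fixed threshold. Among thresholds of nearly equal precision, MR-EO prefers one whose denominator $\sum d_j$ is large by chance. Because $d_j$ and $\beta_0\xi_j$ are negatively correlated, this pulls the estimate towards zero.

Third, the diagnostic of [16], an effective sample size above 20, does not exclude the examples, because $\eta_\lambda$ grows polynomially at every threshold. Larger studies do not exclude them either. The constructions prescribe only the ratios $\gamma_j/\sigma_{Xj}$, so the SDs may be arbitrarily small.

Fourth, both examples have simple genetic architectures. In (a), a few strong SNPs alone are as precise as the same SNPs combined with many weak ones. In (b), most SNPs are null. The other standardized effects follow a standard normal tail times a correction factor, chosen so that a wide range of thresholds are almost equally precise.

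The direction of the bias agrees with Table 3 of [16]. In its three designs with $\kappa<1$ and $\beta_0=0.4$, MR-EO has means $0.396$, $0.394$ and $0.395$, against $0.402$, $0.401$ and $0.400$ without screening. Those biases are only about a tenth of an SD, and the worst case (3.1) grows slowly with $p$.

## 4. Isotonic dIVW Estimator

### 4.1. The Largest Gain from Monotone Weights

From now on, relabel the SNPs in decreasing order of $|\hat\gamma_j^*|/\sigma_{Xj}^*$. Let $\mathcal H=\{h:h_1\ge\dots\ge h_p\ge0\}$. For $h\in\mathcal H$, define
$$
\hat\beta_h=\frac{\sum_jh_j\hat\Gamma_j\hat\gamma_j\sigma_{Yj}^{-2}}{\sum_jh_jd_j},\qquad
\hat V_h(b)=\frac{\sum_jh_j^2\hat a_j(b)}{(\sum_jh_jd_j)^2},\qquad
V_h=\frac{\sum_jh_j^2a_j}{(\sum_jh_jw_j)^2},
$$
where a variance with zero denominator is $+\infty$. This class contains hard thresholds, soft thresholds, and every other nonnegative weighting that does not favor a less significant SNP.

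A subscript $(k)$ denotes the weights $h_j=1\{j\le k\}$. Thus $V_{(k)}$ is the variance formula, given the selection dataset, for the $k$ most significant SNPs. Let $V^*=\min_{h\in\mathcal H}V_h$.

**Theorem 4.1.** *Let Assumption 1 hold.*

*(a) For every $p$ and every ranking of the SNPs,*
$$
1\le\frac{\min_kV_{(k)}}{V^*}\le1+\frac L4.\tag{4.1}
$$

*(b) Let all $v_j=1$ and fix $\bar\kappa\in(0,\infty)$. There are effects with $\kappa=\bar\kappa$ for which the ratio in (4.1) tends to $1+L/4$ when the SNPs are ranked by $|\mu_j|$.*

*(c) In the example of Theorem 3.2(b), with the ranking given by the selection dataset, the ratio in (4.1) is $\{1+o_P(1)\}L/4$, and $L/4\sim(5/28)\log p$.*

A threshold can therefore lose an unbounded factor in variance even when an oracle chooses it. The loss is small when the IVs are moderately strong. For instance, the BMI-CAD analysis in [16] has estimated $\kappa\approx6.8$. At that value and with a common variance ratio, (2.3) and (4.1) limit the ratio to $1.13$.

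### 4.2. Attaining the Gain

For a working value $b$, let
$$
\hat h(b)=\arg\max_{h\in\mathcal H}\Big\{2\sum_jh_jd_j-\sum_jh_j^2\hat a_j(b)\Big\}.\tag{4.2}
$$
When it is nonzero, $\hat h(b)$ minimizes $\hat V_h(b)$ over all monotone weights with $\sum_jh_jd_j>0$. It is the positive part of the decreasing isotonic regression of $d_j/\hat a_j(b)$ with weights $\hat a_j(b)$. The pool-adjacent-violators algorithm computes it in $O(p)$ operations.

The isotonic dIVW estimator uses two passes:
$$
\tilde\beta=\hat\beta_{\hat h(0)},\qquad \hat\beta_{\rm iso}=\hat\beta_{\hat h(\tilde\beta)},\qquad \hat V_{\rm iso}=\hat V_{\hat h(\tilde\beta)}(\hat\beta_{\rm iso}).
$$
Like MR-EO, it uses the same data to choose the weights and to estimate $\beta_0$.

**Theorem 4.2.** *Suppose that Assumption 1 holds and*
$$
V^*(1+L)^4\xrightarrow{P}0.\tag{4.3}
$$
*Then $\hat V_{\rm iso}/V^*\xrightarrow{P}1$ and $\hat V_{\rm iso}^{-1/2}(\hat\beta_{\rm iso}-\beta_0)\xrightarrow{D}N(0,1)$. Moreover, $V^*\le\{1+o_P(1)\}V_\lambda$ for every nonrandom sequence of thresholds with $\eta_\lambda\to\infty$.*

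Since $V^*\le V_0\asymp(\kappa p)^{-1}+(\kappa^2p)^{-1}$, condition (4.3) holds whenever $\kappa\sqrt p/\log^2p\to\infty$. This covers every sequence with $\kappa$ bounded away from zero, and both examples of Theorem 3.2. Assumption 2 is not needed. The proof of the normal limit uses only the independence of the ranking from the other two datasets, so the selection dataset may come from a different population.

The larger search behaves better because $\mathcal H$ is convex. Distant thresholds can have the same variance, and noise then decides between them. The population version of (4.2) is strictly concave, so all nearly optimal weights are close to each other. The proof shows that the effect of estimating the weights is $O_P[\{V^*\log^4(\sum_ja_j)\}^{1/6}]$ standard errors.

In the example of Theorem 3.2(b), the three procedures compare as follows.

| Procedure | Order of the error | Limiting Wald coverage |
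|---|---|---|
| MR-EO | $p^{-1/7}\sqrt{\log\log p}$ | zero |
| Best nonrandom threshold in $[0,\Lambda]$ | $p^{-1/7}$ | nominal |
| Isotonic dIVW | $p^{-1/7}/\sqrt{\log p}$ | nominal |

## 5. Summary and Discussion

The normal limit of the screened dIVW estimator does not extend to MR-EO under many weak IVs. Minimizing the same estimated variance over monotone weights restores the limit under (4.3). It also reduces the variance of the best threshold by a factor that can reach $1+L/4$ and cannot exceed it. These results support using either a threshold fixed in advance or the isotonic weights when $\kappa$ is small.

The results have four limitations. The bound (4.1) concerns weighted dIVW estimators, and does not apply to methods that pool the selection and exposure datasets or use another estimating equation [4, 17]. Theorem 3.2(a) gives a limit with nonzero mean, but we prove undercoverage only in part (b). Condition (4.3) is a separate requirement from Assumption 2, and we have not shown that its fourth power is necessary. Finally, we have not treated estimated SDs or pleiotropy, and we report no simulations.

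# Supplementary Material: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $p$. The variables $Z$ and $Z'$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. "With high probability" means with probability tending to one.

Let $M_k$, $A_k$, $D_k$, $N_k$ and $\hat A_k(b)$ be the sums of $w_j$, $a_j$, $d_j$, $\xi_j$ and $\hat a_j(b)$ over the first $k$ ranks. Then
$$
\hat\beta_{(k)}-\beta_0=\frac{N_k}{D_k},\qquad \hat V_{(k)}(b)=\frac{\hat A_k(b)}{D_k^2},\qquad V_{(k)}=\frac{A_k}{M_k^2}.
$$
By (2.2),
$$
A_k\ge\alpha M_k,\qquad \alpha^2/V_0=A_pe^{-L}.\tag{S1}
$$
Put $k(\lambda)=|S_\lambda|$ and $k_0=k(\Lambda)$. Almost surely, $k(\lambda)$ takes every value in $\{k_0,\dots,p\}$ as $\lambda$ ranges over $[0,\Lambda]$. Conditioning on the selection dataset fixes the ranking and leaves the law of the other two datasets unchanged. When all $v_j=1$, we write $\alpha'=1+2\beta_0^2$, so that $A_k=\alpha M_k+\alpha'k$.

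## S.1. Two Preliminary Lemmas

Call independent variables $\zeta_j$ a *noise sequence* for positive numbers $a_j$ if $\operatorname{Var}(\zeta_j)\le Ca_j$ and each $\zeta_j$ is a sum of at most two independent terms $uZ+q(Z^2-1)$ with $|q|\le C$. Diagonalizing the quadratic parts shows that $\xi_j$, $d_j-w_j$ and, for fixed $b$, $\hat a_j(b)-a_j(b)$ are noise sequences.

One such term has variance $u^2+2q^2$ and cumulant generating function $s^2u^2/\{2(1-2qs)\}-qs-\frac12\log(1-2qs)$. Hence, uniformly in $j$,
$$
\log Ee^{s\zeta_j}=\tfrac12s^2\operatorname{Var}(\zeta_j)\{1+O(|s|)\},\qquad |s|\le c.\tag{S2}
$$

**Lemma 1.** *Let $\Xi_k$ be the partial sums of a noise sequence, and let $A_k=\sum_{j\le k}a_j$.*

*(i) For $0<\epsilon\le1$ and $0\le m\le p$, we have $E\max_{0\le k\le p}\{|\Xi_k-\Xi_m|-\epsilon|A_k-A_m|\}\le C/\epsilon$.*

*(ii) Suppose $B\le A_p$, $\ell\ge\log\{e+\log(A_p/B)\}$ and $B/\ell\to\infty$. Then $\max_{k:A_k\ge B}|\Xi_k|/\sqrt{A_k}=O_P(\sqrt\ell)$. If also $\ell\to\infty$ and $\operatorname{Var}(\zeta_j)=a_j$, the maximum is at most $\{1+o_P(1)\}\sqrt{2\ell}$.*

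*Proof.* (i) By (S2), we can choose $s=c\epsilon$ so that $\log Ee^{\pm s\zeta_j}\le s\epsilon a_j$. Then $\exp[s\{\pm(\Xi_k-\Xi_m)-\epsilon|A_k-A_m|\}]$ is a supermartingale as $k$ moves away from $m$ in either direction. By the maximal inequality, the maximum in (i) exceeds $x$ with probability at most $4e^{-sx}$. Integrate over $x>0$.

(ii) Let $\operatorname{Var}(\zeta_j)\le\sigma^2a_j$ and fix $r>1$. Cover $[B,A_p]$ by at most $C_re^\ell$ intervals $[x,rx]$ with $x\ge B$. Let $z$ be a fixed multiple of $\sqrt\ell$. The exponential maximal inequality with $s=z/(\sigma^2r\sqrt x)=o(1)$ gives
$$
P\Big(\max_{k:A_k\le rx}|\Xi_k|\ge z\sqrt x\Big)\le2\exp\Big[-\{1+o(1)\}\frac{z^2}{2\sigma^2r}\Big].
$$
A union bound proves the first claim. For the second, take $\sigma=1$ and $z=r\sqrt{2\ell}$, and then let $r\downarrow1$. ∎

**Lemma 2.** *If $\lambda$ is nonrandom and $\eta_\lambda\to\infty$, then $M_{k(\lambda)}$ and $A_{k(\lambda)}$ equal their means times $1+o_P(1)$. In particular, $V_{(k(\lambda))}/V_\lambda\xrightarrow{P}1$.*

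*Proof.* We follow the variance calculation in [16]. Let $x=|\gamma_j|/\sigma_{Xj}^*$, so that $w_j\le a_j\le C(1+x^2)$. If $x>2\lambda$, then $1-q_{\lambda,j}\le e^{-x^2/8}$. Hence $a_j^2(1-q_{\lambda,j})\le C\max(1,\lambda^4)$ for every $x$. Both sums therefore have variance at most $C\max(1,\lambda^4)p_\lambda$ and mean at least $c\kappa_\lambda p_\lambda$. Apply Chebyshev's inequality. ∎

## S.2. Proof of Theorem 3.1

Let $\lambda^\circ$ minimize $V_\lambda$ over $[0,\Lambda]$, and let $V^\circ$ be the minimum. Since $p_\Lambda\ge2p\Phi(-\Lambda)\ge c/\Lambda$, Assumption 2 gives $\kappa_\Lambda p_\Lambda/\Lambda^{3/2}\to\infty$. Therefore
$$
V^\circ\le V_\Lambda\asymp(\kappa_\Lambda p_\Lambda)^{-1}+(\kappa_\Lambda^2p_\Lambda)^{-1}=o(\Lambda^{-3/2}).\tag{S3}
$$
Also $e^L=o(p)$, because $\kappa\sqrt p\to\infty$.

By Lemma 2, $A_{k_0}\xrightarrow{P}\infty$. Lemma 1(i) with $m=0$ then shows that $\max_{k\ge k_0}|\Xi_k|/A_k=o_P(1)$ for each noise sequence. So, with high probability,
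$$
|D_k|\le2A_k\quad\text{and}\quad\hat A_k(b)\ge\hat A_k(0)\ge cA_k\qquad\text{for all }k\ge k_0\text{ and all }b.
$$
Since $\hat A_k(b)$ is affine in $b^2$, we also have $\hat A_k(b)/A_k\xrightarrow{P}1$ uniformly in $k\ge k_0$ whenever $b\xrightarrow{P}\beta_0$.

*Claim.* If random $k\ge k_0$ and $b$ satisfy $\hat V_{(k)}(b)\le2V^\circ$ with high probability, then $D_k/M_k\xrightarrow{P}1$ and $\hat\beta_{(k)}\xrightarrow{P}\beta_0$.

Indeed, the preceding bounds give $D_k^2\ge cA_k/V^\circ$, and hence $A_k\ge B:=c/V^\circ$. By (S1), $A_p/B\le Ce^L\le p$ for large $p$. Lemma 1(ii) and (S3) now yield
$$
|N_k|+|D_k-M_k|=O_P\big(\sqrt{A_k\log\log p}\big)=O_P\big(\sqrt{V^\circ\log\log p}\big)|D_k|=o_P(|D_k|),
$$
which proves the claim.

Lemma 2 and Chebyshev's inequality give $\hat\beta_\Lambda\xrightarrow{P}\beta_0$ and
$$
\hat V_{\lambda_1}(\hat\beta_\Lambda)\le\hat V_{\lambda^\circ}(\hat\beta_\Lambda)=\{1+o_P(1)\}V^\circ.
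$$
By the claim, $\hat\beta_{\lambda_1}$ is consistent. The acceptance rule then gives $\hat V_{\rm EO}\le\hat V_{\lambda_1}(\hat\beta_{\lambda_1})\le\{1+o_P(1)\}V^\circ$.

Apply the claim again at $\hat k=k(\hat\lambda)$. It shows that $\hat\beta_{\rm EO}$ is consistent and that $V_{(\hat k)}\le\{1+o_P(1)\}V^\circ$. Since $V_{(k)}\ge\alpha^2/A_k$ by (S1), we obtain
$$
T_{\rm EO}=\{1+o_P(1)\}\frac{N_{\hat k}}{\sqrt{A_{\hat k}}},\qquad
A_{\hat k}\ge\{1-o_P(1)\}\frac{\alpha^2}{V^\circ}\ge\{1-o_P(1)\}A_pe^{-L}.\tag{S4}
$$
Part (c) follows from Lemma 1(ii) with $B=1/(2V^\circ)$ and $\ell=\log(C+L)$.

For (a) and (b), Assumption 2 at $\lambda=0$ gives $\max_ja_j/A_p\to0$. Since $E\xi_j^4\le Ca_j^2$, Lyapunov's condition holds for every sequence of rankings. By the functional central limit theorem, the polygonal path through the points $(A_k/A_p,N_k/\sqrt{A_p})$ converges weakly to $W$. Together with (S4) and the continuity of $W$, this proves both parts. ∎

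## S.3. Proof of Theorem 3.2(a)

*Step 1: construction.* Put
$$
\bar a=\alpha\bar\kappa+\alpha',\qquad\theta=\alpha\bar\kappa/\bar a\in(0,1),\qquad m=\theta\bar\kappa,\qquad w=(1-\theta)\bar\kappa.
$$
Let $s=\lfloor p^{1/4}\rfloor$ SNPs have $\mu_j^2=mp/s$, and let the others have $\mu_j^2=w$. Then $\kappa\to\bar\kappa$. For large $p$ and all $\lambda\le\Lambda$, we have $\kappa_\lambda p_\lambda\ge mp/2$. Hence $\eta_\lambda\ge c\sqrt p/\log p$, and Assumption 2 holds.

The expected number of weak SNPs in $S_\Lambda$ is $p^{o(1)}$. So, with high probability, the strong SNPs occupy the first $s$ ranks and $s\le k_0\le2s$. Condition on such a selection dataset.

For $k\ge k_0$ let $x=(k-k_0)/(p-k_0)$. Uniformly in $k$,
$$
\frac1{pV_{(k)}}=I(x)+O(p^{-3/4}),\qquad I(x)=\frac{(m+wx)^2}{\alpha(m+wx)+\alpha'x}.
$$
The function $I$ is strictly convex, and $I(0)=I(1)=\bar\kappa^2/\bar a$. Its maximum on $[0,1]$ is therefore attained exactly at the two endpoints.

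*Step 2: reduction to the endpoints.* By Donsker's theorem, $p^{-1/2}(D_k-M_k,N_k)$ converges, as a process in $x$, to a continuous centered Gaussian process $(\mathcal D,\mathcal N)$. The strong SNPs supply its value at $x=0$. Since $\operatorname{Cov}(d_j,\xi_j)=-2\beta_0(\mu_j^2+1)$, with $t=\min(x,y)$ we have
$$
\operatorname{Cov}\{\mathcal N(x),\mathcal N(y)\}=\alpha(m+wt)+\alpha't,\qquad
\operatorname{Cov}\{\mathcal D(x),\mathcal N(y)\}=-2\beta_0(m+wt+t).
$$
In particular, $\hat\beta_{(k)}=\beta_0+O_P(p^{-1/2})$ uniformly in $k$. At the endpoints, $\sqrt p(\hat\beta_{(k)}-\beta_0)$ has limits $B_0=\mathcal N(0)/m$ and $B_1=\mathcal N(1)/\bar\kappa$.

For $b=\beta_0+O_P(p^{-1/2})$, a Taylor expansion gives, uniformly in $k$,
$$
\sqrt p\log\{pI(0)\hat V_{(k)}(b)\}=\sqrt p\log\{I(0)/I(x)\}+R_p(x,b)+o_P(1).
$$
Here $R_p$ is linear in $p^{-1/2}(D_k-M_k)$ and $\sqrt p(b-\beta_0)$, with coefficients continuous in $x$. It is thus bounded in probability and asymptotically equicontinuous in $x$.

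It follows that every proposal of MR-EO lies within $o_P(1)$ of an endpoint. Comparison with that endpoint shows that the first term on the right is $o_P(1)$ at the proposal. So $\sqrt p(\hat\beta_{(k)}-\beta_0)$ and $\sqrt p\log\hat V_{(k)}$ at a proposal agree with their values at that endpoint up to $o_P(1)$.

Let $G_1$ and $G_2$ be the limits of $\sqrt p\log\{\hat V_{(k_0)}(\hat\beta_{(k_0)})/\hat V_{(p)}(b)\}$ for $b=\hat\beta_{(k_0)}$ and $b=\hat\beta_{(p)}$, respectively. From $\hat A_k(b)=(1+b^2)D_k+(1+2b^2)k$ we find
$$
G_1=-\frac{2\beta_0}{\alpha\bar a}B_0-\frac{\mathcal D(0)}m+\frac{2-\theta}{\bar\kappa}\mathcal D(1),\qquad
G_2=G_1-\frac{2\beta_0(\bar\kappa+2)}{\bar a}(B_1-B_0).
$$
Step 3 shows that both are nondegenerate. In the limit, MR-EO proposes a move from $x=0$ to $x=1$ if and only if $G_1>0$, and accepts it if and only if $G_2>0$. It cannot then return, because that would increase the reported variance. Hence
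$$
T_{\rm EO}\xrightarrow{D}T_\infty=\sqrt{I(0)}\,\big[B_0+(B_1-B_0)1\{G_1>0,G_2>0\}\big].
$$

*Step 3: the mean.* The covariances of $B_1-B_0$ with $B_0$, $\mathcal D(0)$ and $\mathcal D(1)$ are $-\alpha(1-\theta)/m$, $2\beta_0(1-\theta)$ and $-2\beta_0/\bar\kappa$. Therefore
$$
\operatorname{Cov}(B_1-B_0,G_1)=-2\beta_0\left\{\frac{(1-\theta)(1-1/\bar a)}m+\frac{2-\theta}{\bar\kappa^2}\right\}.
$$
Since $\bar a>1$, this has the sign of $-\beta_0$. By the formula for $G_2$, so does $\operatorname{Cov}(B_1-B_0,G_2)$. Gaussian integration by parts gives
$$
E(T_\infty)=\sqrt{I(0)}\sum_{i=1}^2\frac{\operatorname{Cov}(B_1-B_0,G_i)}{2\sqrt{2\pi\operatorname{Var}(G_i)}},
$$
and so $\beta_0E(T_\infty)<0$. ∎

## S.4. Proof of Theorem 3.2(b)

We need the total strength of the selected SNPs to be proportional, to high accuracy, to the square root of the number of selected null SNPs. This is a Gaussian deconvolution problem with a positivity constraint. We solve it by a truncated form of the complex inversion formula for the Weierstrass transform [7].

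**Lemma 3.** *There are a constant $x_0\ge1$ and a continuous function $u$ on $[1,\infty)$, with $0<u(x)\le Cx$, such that*
$$
g(\lambda)=(2\pi)^{1/4}\int_{x_0}^\infty u(x)\phi(x)P(|x+Z|>\lambda)\,dx
$$
*satisfies, for all $\lambda\ge0$,*
$$
\max\{c,\,1-Ce^{-0.24\lambda^2}\}\le\frac{g(\lambda)}{\sqrt{2\Phi(-\lambda)}}\le1.
$$

*Proof.* For $\operatorname{Re}z>0$, let
$$
R(z)=\int_0^\infty e^{-zs-s^2/2}\,ds=E\frac1{z-iZ}.
$$
For real $t>0$, $R(t)=\Phi(-t)/\phi(t)$. Jensen's inequality gives $\operatorname{Re}R(z)\ge\operatorname{Re}z/(1+|z|^2)$. Thus the principal branch $F=R^{-1/2}$ is analytic with positive real part, and $|F(z)|\le1+|z|$ when $\operatorname{Re}z\ge2$. Also, $F$ extends continuously to $[0,\infty)$ and is at least $F(0)>0$ there. Define
$$
u(x)=E\,F(2x+i\sqrt2Z'),\qquad x\ge1.
$$
This function is real by conjugate symmetry. It is continuous, positive, and at most $Cx$.

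For $y\ge1$, put $K_y(t)=\pi^{-1/2}\int_y^\infty u(x)e^{-(x-t/2)^2}dx$. Completing the square in $\phi(x)\phi(t-x)$, and differentiating $\sqrt{2\Phi(-t)}$, we get
$$
g(\lambda)=\int_\lambda^\infty\sqrt{\phi(t)/2}\,\{K_{x_0}(t)+K_{x_0}(-t)\}\,dt,\qquad
\sqrt{2\Phi(-\lambda)}=\int_\lambda^\infty\sqrt{\phi(t)/2}\,F(t)\,dt.\tag{S5}
$$

Let $\omega=\sqrt2(Z+iZ')$. Then $K_1(t)=E[F(t+\omega);\operatorname{Re}(t+\omega)\ge2]$. The law of $\omega$ is rotation invariant, and $P(|\omega|>r)=e^{-r^2/4}$. Use the mean value property on the disc $|\omega|\le t-2$ and the growth bound on $F$ outside it. This gives
$$
|K_1(t)-F(t)|\le Cte^{-(t-2)^2/4},\qquad t\ge3.
$$
For $t\ge6$, direct estimates of the integrals give
$$
K_1(-t)\le Ce^{-t^2/4},\qquad K_1(t)-K_3(t)\ge ce^{-(t-4)^2/4}.
$$
The last quantity dominates the other two errors. Hence $K_3(t)+K_3(-t)\le F(t)$ for all $t$ beyond some $t_0$.

Choose $x_0\ge3$ so large that $K_{x_0}(t)+K_{x_0}(-t)\le F(t)$ also holds on $[0,t_0]$. The upper bound then follows from (S5).

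For the lower bound, $K_1(t)-K_{x_0}(t)\le Ce^{-0.24t^2}$. So $K_{x_0}(t)\ge F(t)(1-Ce^{-0.24t^2})$ for all $t\ge0$, and we integrate in (S5). The ratio in the lemma is positive, continuous and tends to one, so it is also at least some $c>0$. ∎

*Step 1: construction.* Let $\psi=p^{1/7}$, and define a measure on $[x_0,\infty)$ by
$$
\nu(dx)=\psi\sqrt p\,(2\pi)^{1/4}x^{-2}u(x)\phi(x)\,dx.
$$
Its total mass is of order $p^{9/14}$. Before the SNPs are ranked, define $\mu_j$ by $\nu([\mu_j,\infty))=j$ for each positive integer $j$ not exceeding this mass. Set the remaining $\mu_j$ to zero. Since $\int_\Lambda^\infty x^2\nu(dx)\to0$, we have $\max_j\mu_j\le\Lambda$ for large $p$.

Write $m_\lambda=\kappa_\lambda p_\lambda$ and $n_\lambda=2p\Phi(-\lambda)$. The function $x^2P(|x+Z|>\lambda)$ increases in $x>0$. Comparing its sum over the $\mu_j$ with its $\nu$-integral gives $0\le\psi\sqrt p\,g(\lambda)-m_\lambda\le\Lambda^2+1$. By Lemma 3, and because every nonzero $\mu_j$ is at least one,
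$$
\psi\sqrt{n_\lambda}\max\{c,1-Ce^{-0.24\lambda^2}\}-C\log p\le m_\lambda\le\psi\sqrt{n_\lambda},\qquad n_\lambda\le p_\lambda\le n_\lambda+m_\lambda.\tag{S6}
$$

For $\lambda\le\Lambda$ we have $n_\lambda\ge c/\Lambda$. Thus $m_\lambda\asymp\psi\sqrt{n_\lambda}\ge p^{1/7-o(1)}$ and
$$
m_\lambda/\sqrt{p_\lambda}\ge c\min(\psi,\sqrt{m_\lambda})\ge p^{1/14-o(1)}.
$$
This proves Assumption 2, the stated bound on $\eta_\lambda$, and $\kappa\asymp p^{-5/14}$. Moreover,
$$
V_\lambda=(\alpha m_\lambda+\alpha'p_\lambda)/m_\lambda^2\ge\alpha'/\psi^2,
$$
with asymptotic equality when $n_\lambda=p^{0.6}$. Hence $\min_{\lambda\le\Lambda}V_\lambda\sim\alpha'/\psi^2$.

*Step 2: the ranking.* By Bernstein's inequality, a sum $S$ of independent variables in $[0,\Lambda^2]$ satisfies $|\sqrt S-\sqrt{ES}|\le C\log p$ with probability $1-O(p^{-3})$. Apply this on a grid of $O(p)$ thresholds between which $p_\lambda+m_\lambda$ changes by at most one. By monotonicity, with high probability,
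$$
\big|\sqrt{k(\lambda)}-\sqrt{p_\lambda}\big|+\big|\sqrt{M_{k(\lambda)}}-\sqrt{m_\lambda}\big|\le C\log p\qquad\text{for all }\lambda\le\Lambda.
$$
Condition on such a selection dataset. Since $n_\Lambda\to0$, (S6) gives $1\le k_0\le\psi$ and $M_{k_0}\le\psi$. For all $k\ge k_0$, it also gives
$$
p^{1/15}\sqrt k\le M_k\le\psi\sqrt k+C(\psi+\psi^{1/2}k^{1/4})\log^2p.\tag{S7}
$$
If $k=k(\lambda)\ge\psi^2$, then $\sqrt k-\psi\le\sqrt{n_\lambda}\le\sqrt{2k}$. Together with $e^{-0.24\lambda^2}\le C(n_\lambda/p)^{0.47}$, this gives
$$
M_k/\sqrt k\ge\psi-C\{\psi^2k^{-1/2}+\psi(k/p)^{0.47}+\psi^{1/2}k^{-1/4}\log p\}.\tag{S8}
$$
In particular, $M_k/\sqrt k\le\psi+o(1)$ uniformly over $k\ge p^{1/2}$. On the window $\mathcal K=[p^{0.6},p^{0.65}]$ we have $M_k/\sqrt k=\psi+o(1)$ uniformly.

*Step 3: the noise.* Let $e_j$ and $f_j$ be the standardized errors of $\hat\gamma_j$ and $\hat\Gamma_j$, in rank order. They are independent standard normals. Put $U_k=\sum_{j\le k}(e_j^2-1)/\sqrt2$ and $U_k'=\sum_{j\le k}e_jf_j$. Then
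$$
D_k=M_k+2\sum_{j\le k}\mu_je_j+\sqrt2U_k,\qquad
N_k=\sum_{j\le k}\mu_j(f_j-\beta_0e_j)+U_k'-\sqrt2\beta_0U_k.
$$
By (S2), Gaussian tail bounds and a union bound, the following hold for all $k$ with high probability: both linear sums are at most $C\sqrt{M_k\log p}$ in absolute value, and $|U_k|\le C\sqrt k\log p$. By (S7), $D_k/M_k\to1$ uniformly over $k\ge k_0$ on this event, and
$$
D_k\le\psi\sqrt k+C(\psi+\sqrt k)\log^2p.\tag{S9}
$$
For $k\ge p^{1/2}$, the linear sums are uniformly $o(\sqrt k)$.

Let $z_p=\sqrt{2\log\log p}$. The increments of $(U_k,U_k')$ have identity covariance matrix. Apply Lemma 1(ii), with unit weights, to the projections on a finite net of directions, and then refine the net. This gives
$$
\max_{k\ge p^{1/2}}(U_k^2+U_k'^2)/k\le\{1+o_P(1)\}z_p^2.\tag{S10}
$$
We also have
$$
\max_{k\in\mathcal K}U_k/\sqrt k\ge\{1-o_P(1)\}z_p.\tag{S11}
$$
To prove (S11), fix an integer $r\ge2$ and $\delta\in(0,1)$. At least $c_r\log p$ of the points $l_i=\lceil p^{0.6}\rceil r^i$ lie in $\mathcal K$. The increments $U_{l_i}-U_{l_{i-1}}$ are independent. By the Berry–Esseen theorem, for large $p$ each exceeds $(1-\delta)z_p\sqrt{l_i-l_{i-1}}$ with probability at least $(\log p)^{-(1-\delta)}$. With high probability, one of them does. For that $i$, (S10) gives
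$$
U_{l_i}/\sqrt{l_i}\ge\{(1-\delta)\sqrt{1-1/r}-2/\sqrt r\}z_p.
$$
Let $r\to\infty$ and $\delta\to0$.

*Step 4: the proposals.* We can write
$$
\hat V_{(k)}(b)=\frac{1+2b^2}{Q_k^2},\qquad Q_k=\frac{D_k}{\sqrt{k+\vartheta D_k}},\qquad\vartheta=\frac{1+b^2}{1+2b^2}\in(1/2,1].
$$
So every proposal maximizes $Q_k$ for some $\vartheta\in[1/2,1]$. All the bounds below hold simultaneously for these $\vartheta$.

On $\mathcal K$ we have $\psi D_k/k\to0$, and hence $Q_k=\psi+\sqrt2U_k/\sqrt k+o_P(1)$ uniformly. By (S11), any maximizer $k$ satisfies
$$
Q_k\ge\psi+\{\sqrt2-o_P(1)\}z_p.
$$
In particular $Q_k\ge\psi$ with high probability. This implies $D_k^2\ge\psi^2(k+D_k/2)$, and so $D_k\ge\psi\sqrt k+\psi^2/4$. Comparison with (S9) forces $k\ge c\psi^4/\log^4p\ge p^{1/2}$.

For such $k$,
$$
Q_k\le D_k/\sqrt k\le\psi+\sqrt2U_k/\sqrt k+o_P(1).
$$
Thus $U_k/\sqrt k\ge\{1-o_P(1)\}z_p$. By (S10), it follows that $U_k/\sqrt k=\{1+o_P(1)\}z_p$ and $U_k'/\sqrt k=o_P(z_p)$. At every proposal, therefore,
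$$
N_k/\sqrt k=\{-\sqrt2\beta_0+o_P(1)\}z_p,\qquad D_k=\{1+o_P(1)\}\psi\sqrt k.
$$
It follows that $\hat\beta_{(k)}\xrightarrow{P}\beta_0$ and $\hat V_{(k)}(\hat\beta_{(k)})=\{1+o_P(1)\}\alpha'/\psi^2$, and that the Wald statistic at $k$ satisfies (3.1).

Finally, the starting threshold has $\hat V_{(k_0)}(b)\ge1/D_{k_0}\ge1/(2\psi)$ for all $b$. So the first proposal is accepted with high probability, and the output of MR-EO is one of its proposals. ∎

## S.5. Proof of Theorem 4.1

(a) The first inequality holds because thresholds belong to $\mathcal H$. The second is a version of the classical comparison between the $L^2$ and weak $L^2$ norms.

Let $J_0=\max_kM_k^2/A_k$ and $H(x)=\min(x/\alpha,\sqrt{J_0x})$. Then $M_k\le H(A_k)$ for all $k$. By (S1), $A_pe^{-L}\le\alpha^2J_0\le A_p$. For $h\in\mathcal H$, with $h_{p+1}=0$ and $A_0=0$, summation by parts gives
$$
\sum_jh_jw_j=\sum_k(h_k-h_{k+1})M_k\le\sum_k(h_k-h_{k+1})H(A_k)=\sum_jh_j\int_{A_{j-1}}^{A_j}H'(x)\,dx.
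$$
By the Cauchy–Schwarz inequality,
$$
\frac1{V_h}\le\int_0^{A_p}H'(x)^2\,dx=J_0\Big(1+\frac14\log\frac{A_p}{\alpha^2J_0}\Big)\le J_0\Big(1+\frac L4\Big).
$$

(b) Put $J_0=p\bar\kappa^2/(\alpha\bar\kappa+\alpha')$, and define the effects through
$$
M_k=\tfrac12\big\{\alpha J_0+(\alpha^2J_0^2+4\alpha'J_0k)^{1/2}\big\},\qquad1\le k\le p.
$$
Then $M_k^2=J_0A_k$ for all $k$, and $M_p=\bar\kappa p$. The increments $w_k$ decrease, and $w_k\le\alpha'/\alpha$ for $k\ge2$. Also $A_1\sim\alpha^2J_0=A_pe^{-L}$, so $\max_{k\ge2}A_k/A_{k-1}\to1$.

The weights $h_k=w_k/a_k=\sqrt{J_0}/(\sqrt{A_k}+\sqrt{A_{k-1}})$ decrease, and they give
$$
\frac1{J_0V_h}=1+\sum_{k\ge2}\tanh\Big(\frac14\log\frac{A_k}{A_{k-1}}\Big)\to1+\frac L4.
$$

(c) Here $L\sim(5/7)\log p$ by (2.3). Work on the event of Step 2 in Section S.4.

For $k\ge\psi$, (S7) gives $M_k\le\{1+o(1)\}\psi\sqrt k$. For $k<\psi$, we then have $V_{(k)}\ge1/M_k\ge c\psi^{-3/2}$. Hence $\min_kV_{(k)}\ge\{1-o(1)\}\alpha'/\psi^2$.

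Fix a small $\delta>0$, and let $k_1=\lceil\psi^2p^\delta\rceil$ and $k_2=\lfloor p^{1-\delta}\rfloor$. By (S7) and (S8), $M_k\sim\psi\sqrt k$ and $A_k\sim\alpha'k$ uniformly on $[k_1,k_2]$. For $h_j=\max(j,k_1)^{-1/2}1\{j\le k_2\}$, summation by parts gives
$$
\sum_jh_jw_j\sim\frac\psi2\log\frac{k_2}{k_1},\qquad\sum_jh_j^2a_j\sim\alpha'\log\frac{k_2}{k_1}.
$$
The ratio in (4.1) is therefore at least $\{1-o(1)\}(5/7-2\delta)(\log p)/4$. Let $\delta\to0$ and use part (a). ∎

## S.6. Proof of Theorem 4.2

The last assertion follows from $V^*\le V_{(k(\lambda))}$ and Lemma 2. For the others, condition on the selection dataset. By a subsequence argument, we may treat the ranking as nonrandom and (4.3) as an ordinary limit.

Let $J=1/V^*$, $\ell=\log A_p$ and $\epsilon=(\ell/J)^{1/3}$. The Cauchy–Schwarz inequality and (S1) give $J\le A_p\le Ce^LJ$. So (4.3) implies $\ell^4/J\to0$, and hence
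$$
\epsilon\to0,\qquad J^{-1/2}=O(\epsilon),\qquad\ell/\epsilon=\epsilon^2J=o(\sqrt J).\tag{S12}
$$

We treat the two passes together. Fix $b_0\in\{0,\beta_0\}$, and let $b=b_0+O_P(\epsilon)$ be random. Write
$$
\|h\|^2=\sum_jh_j^2a_j(b_0),\qquad\Pi(h)=2\sum_jh_jw_j-\|h\|^2.
$$
Let $h^*$ maximize $\Pi$ over $\mathcal H$, and let $\hat h=\hat h(b)$. Optimizing along rays shows that
$$
\|h^*\|^2=\max_{h\in\mathcal H\setminus\{0\}}\frac{(\sum_jh_jw_j)^2}{\|h\|^2}\asymp J,\qquad\sum_j\hat h_jd_j=\sum_j\hat h_j^2\hat a_j(b).\tag{S13}
$$
When $b_0=\beta_0$, we have $\|h^*\|^2=J$. All entries of $h^*$ and $\hat h$ are at most one. Indeed, $w_j\le a_j(b_0)$ and $d_j\le\hat a_j(b)$, so truncating larger entries at one would increase either objective.

Put $r=\|\hat h-h^*\|$ and $\Delta=\sum_ja_j|\hat h_j^2-h_j^{*2}|$. By the Cauchy–Schwarz inequality, $\Delta\le Cr(r+\sqrt J)$.

*Step 1: level sets.* Let $\hat k(t)$ and $k^*(t)$ count the entries of $\hat h$ and $h^*$ that exceed $t$. For a noise sequence $\zeta_j$ with partial sums $\Xi_k$, define
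$$
\Omega=\int_0^1|\Xi_{\hat k(t)}-\Xi_{k^*(t)}|\,dt.
$$
We have $h_j=\int_0^11\{h_j>t\}\,dt$ and $h_j^2=\int_0^12t\,1\{h_j>t\}\,dt$ for either weight vector. For each $t$, one of the two level sets contains the other. Therefore each of
$$
\sum_j(\hat h_j-h_j^*)\zeta_j,\qquad\sum_j(\hat h_j^2-h_j^{*2})\zeta_j,\qquad\sum_j|\hat h_j^2-h_j^{*2}|\zeta_j\tag{S14}
$$
is at most $2\Omega$ in absolute value.

By Kolmogorov's inequality, the levels $t\le A_p^{-1/2}$ contribute $O_P(1)$ to $\Omega$. For each larger $t$, apply Lemma 1(i) at the nonrandom index $k^*(t)$, with $\epsilon t$ in place of $\epsilon$. This gives
$$
|\Xi_{\hat k(t)}-\Xi_{k^*(t)}|\le\epsilon t\,|A_{\hat k(t)}-A_{k^*(t)}|+Y_t,\qquad Y_t\ge0,\quad EY_t\le\frac C{\epsilon t}.
$$
Since $\int_0^12t|A_{\hat k(t)}-A_{k^*(t)}|\,dt=\Delta$, integration yields
$$
\Omega\le\epsilon\Delta+O_P(\ell/\epsilon).\tag{S15}
$$

*Step 2: the basic inequality.* Since $\mathcal H$ is convex, $\Pi(h^*)-\Pi(\hat h)\ge r^2$. Since $\hat h$ maximizes (4.2),
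$$
\begin{aligned}
r^2\le{}&2\sum_j(\hat h_j-h_j^*)(d_j-w_j)-\sum_j(\hat h_j^2-h_j^{*2})\{\hat a_j(b_0)-a_j(b_0)\}\\
&+|b^2-b_0^2|\sum_j|\hat h_j^2-h_j^{*2}|\,\hat a_j(1).
\end{aligned}
$$
Here we used $|\hat a_j(b)-\hat a_j(b_0)|\le|b^2-b_0^2|\hat a_j(1)$. In the last sum, split $\hat a_j(1)$ into its mean, which is at most $Ca_j$, and a noise sequence. Then (S12), (S14) and (S15) give
$$
r^2\le O_P(\epsilon)\,r(r+\sqrt J)+O_P(\epsilon^2J).
$$
Consequently,
$$
r=O_P(\epsilon\sqrt J),\qquad\Delta=O_P(\epsilon J),\qquad\Omega=O_P(\epsilon^2J)=o_P(\sqrt J).\tag{S16}
$$
Up to logarithms, the bound on $\Omega$ is the familiar cube-root order of the degrees of freedom of isotonic regression [12].

*Step 3: linearization.* By (S14) and (S16),
$$
\sum_j\hat h_j\xi_j=\sum_jh_j^*\xi_j+o_P(\sqrt J).
$$
For fixed $b'$, the variance of $\sum_jh_j^{*2}\hat a_j(b')$ is $O(J)$. Using (S14) and (S16) again,
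$$
\sum_j\hat h_j^2\hat a_j(b')=\sum_jh_j^{*2}a_j(b')+o_P(J).
$$
Both sums are affine in $b'^2$, so this holds uniformly over bounded $b'$. For any $b'\xrightarrow{P}b_0$, it follows from this and (S13) that
$$
\sum_j\hat h_j^2\hat a_j(b')=\{1+o_P(1)\}\|h^*\|^2,\qquad\sum_j\hat h_jd_j=\{1+o_P(1)\}\|h^*\|^2.\tag{S17}
$$
Therefore
$$
\hat\beta_{\hat h}-\beta_0=\frac{\sum_jh_j^*\xi_j+o_P(\sqrt J)}{\{1+o_P(1)\}\|h^*\|^2}.\tag{S18}
$$

*Step 4: the two passes.* With $b=b_0=0$, (S18) gives $\tilde\beta-\beta_0=O_P(J^{-1/2})=O_P(\epsilon)$. We may therefore apply Steps 1–3 with $b_0=\beta_0$ and $b=\tilde\beta$.

Now $\sum_jh_j^*\xi_j$ has variance $J$, and $\max_jh_j^*/\sqrt J\to0$. By (S2), the cumulant generating function of $J^{-1/2}\sum_jh_j^*\xi_j$ converges to $s^2/2$. Hence (S18) gives
$$
\sqrt J(\hat\beta_{\rm iso}-\beta_0)\xrightarrow{D}N(0,1).
$$
Finally, (S17) with $b'=\hat\beta_{\rm iso}$ gives $J\hat V_{\rm iso}\xrightarrow{P}1$. ∎
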